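# Rhizome: A Near-Optimal State Estimator of Size-Independent Depth for Radial Distribution Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-grid models apply one network of fixed depth to feeders of any size, with whichever measurements are available. We ask when such a model can be statistically optimal, and answer the question for state estimation on radial grids under linearized power flow. We present *Rhizome*, a message passing model with constant width and $O(\log\log(1/\varepsilon))$ rounds. Given load forecasts and any set of noisy power readings, its error covariance is within a factor $1+\varepsilon$ of the optimum on every radial grid. Its weights and depth do not depend on the number of buses, the impedances, the noise levels, or the missing readings, and its communication graph has nearly linear size. The construction estimates Riccati gains by a percolation process and refines them by Newton steps that converge at a universal rate. We then show that combining forecasts with voltage readings is fundamentally harder. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, every fixed-depth model fails to remove even 1% of the prior variance on instances where the Bayes estimator removes almost all of it. Finally, size-independent depth returns for all meter types once the estimator must tolerate a bounded calibration bias in the voltage meters.

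## 1 Introduction

Distribution operators estimate voltages and flows from load forecasts and a changing set of meters. Feeder sizes differ by orders of magnitude, and training an estimator for each feeder is expensive. Wei et al. (2026) therefore ask whether one model can serve unseen grids when measurements are sparse, noisy, and incomplete. Their eight-layer graph transformer, Mycelium, gives encouraging empirical evidence.

The available theory does not cover this setting. Wei et al. prove that a linear learner with added ancestor edges reaches the optimal linear error in $2\lceil\log_2h\rceil$ rounds on a grid of depth $h$. That learner has separate weights for every branch. It also needs a meter at every bus, with noise covariance proportional to the injection covariance, which reduces the optimal predictor to a scaled power flow calculation. With sparse meters, the optimal gains depend nonlinearly on the whole sensor pattern and must be recomputed whenever a reading drops out. The parallel methods we know for this problem have depth that grows with the grid or with a condition number.

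We determine whether this growth is necessary. The answer depends on which measurements are combined. Our main contributions are:

- **One near-optimal model for all radial grids.** For injection and flow readings, or for flow and voltage readings, $O(\log\log(1/\varepsilon))$ rounds give $1+\varepsilon$ times the optimal error covariance. All constants are absolute (Theorem 1).
- **A barrier for voltage readings.** Combining injection and voltage readings is as hard as evaluating Boolean formulas. No choice of communication edges, positional encodings, or per-grid finetuning avoids this (Theorem 2).
- **Size-independent depth under calibration bias.** If voltage meters have a bias tolerance, one model is within $1+\varepsilon$ of the minimax linear risk with all three reading types. Its depth depends only on $\varepsilon$ and on the ratio of voltage uncertainty to that tolerance (Theorem 3).

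## 2 Related Work

**Cross-grid graph learning.** Papaioannou et al. (2026), Wei et al. (2026), and Kumar et al. (2026) study transfer between grids experimentally. Ravi (2026) relates the depth of local networks for DC power flow to the square root of a deflated condition number. Cheng et al. (2025) invert Laplacians with a transformer whose depth is doubly logarithmic in the accuracy. It needs linear width and an additional number of layers logarithmic in the condition number. These works give no guarantee that is uniform over grids.

**Parallel inference on trees.** Tree contraction and prefix scans give exact inference in $O(\log N)$ rounds on $N$ nodes (Miller & Reif, 1985; Pennock, 1998; Särkkä & García-Fernández, 2021). Cyclic reduction on a path can stop earlier when diagonal dominance holds with a fixed margin (Heller, 1976). Sparse sensing provides no such margin. We use three classical ideas: centroid shortcuts (Alon & Schieber, 1987; Chazelle, 1987), the comparison of percolation with conductance (Lyons, 1992), and Newton's method for Riccati equations (Hewer, 1971). To our knowledge, a tree solver whose depth depends on neither size nor conditioning is new. Theorem 3 also uses relaxed greedy approximation (Jones, 1992; Barron et al., 2008).

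**Limits of fixed depth.** Fixed-depth transformers of logarithmic precision have constant-depth threshold circuits (Merrill & Sabharwal, 2023). Moitra et al. (2020) exhibit a finite-state broadcast model on trees for which inference is $\mathsf{NC}^1$-complete. Our hard instances use the propagation rule of power domination (Haynes et al., 2002), and Burgarth et al. (2015) built logic gates from the related zero forcing rule. These combinatorial results do not bound estimation error under noise.

## 3 Task Overview and Rhizome Architecture

### 3.1 The Estimation Task

Buses $1,\dots,N$, with $N\ge2$, and a source $0$ form a tree rooted at the source. Write $\pi(i)$ for the parent of $i$ and $\mathrm{ch}(i)$ for its children. For buses $i,j$, write $i\preceq j$ if $i$ is $j$ or an ancestor of $j$. Injections $p$, branch flows $f$, and squared-voltage deviations $v$ obey

$$f_i=\sum_{j\succeq i}p_j,\qquad v_i=v_{\pi(i)}+Z_if_i,\qquad v_0=0.\tag{1}$$

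Each $p_i$ has at most six coordinates, called *channels*. Each $v_i$ has at most three coordinates, and $Z_i$ is any real matrix of matching shape. Taking $Z_i$ to be twice the row of branch resistance and reactance gives the LinDistFlow model used by Wei et al. The unbalanced three-phase linearization of Gan & Low (2014) also has this form.

A *reading* is one coordinate of $p_i$, $f_i$, or $v_i$ plus an error. Errors are centered and uncorrelated, with known finite variances. A load forecast counts as an injection reading. Injection variances may be zero, as at an unloaded bus, and all other variances are positive. Repeated readings of one coordinate are merged by inverse-variance weighting.

An estimator is *admissible* if it is linear in the readings and exact whenever all errors vanish. By the Gauss–Markov theorem, weighted least squares (WLS) has the smallest error covariance $C^\star$ among admissible estimators of $(p,f,v)$. If injections are independent Gaussians centered at their forecasts and meter noise is independent and Gaussian, then $C^\star$ is the Bayes error covariance over all estimators.

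### 3.2 Graph Representation and Inputs

A *communication graph* contains the buses, auxiliary nodes, and edges, with a bounded number of node and edge types. It may depend on the topology, but not on impedances, variances, or sensor availability. Each bus starts with its own $Z_i$, readings, variances, and availability flags. Auxiliary nodes start with no grid data. Every node also receives two independent uniform random numbers.

A *model* is a finite sequence of rounds acting on node states of constant dimension. In each round, a node takes the sum, minimum, and maximum of its incoming messages for each edge type and updates its state. Messages and updates are fixed expressions built from arithmetic, comparisons, $\exp$, and $\log$, with $\pm\infty$ allowed as flags. These expressions are shared across all nodes of a type and across all grids. Degrees may be large, as with Mycelium's uplinks. This is necessary for size-independent depth, since one output can depend on every reading.

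### 3.3 Shared Backbone

Given $r_i,g_i\ge0$ and right-hand sides $b,d$, the backbone solves

$$x_i-x_{\pi(i)}=d_i-r_iu_i,\qquad u_i-\sum_{c\in\mathrm{ch}(i)}u_c=b_i+g_ix_i,\qquad x_0=0.\tag{2}$$

These are Kirchhoff's equations for a tree with resistances $r$ and shunt conductances $g$. They are also the smoothing equations for a Gaussian random walk indexed by a tree. Elimination requires the solution of the Riccati recursion

$$y_i=g_i+\sum_{c\in\mathrm{ch}(i)}z_c,\qquad z_c=\frac{y_c}{1+r_cy_c}.\tag{3}$$

Rhizome avoids running this recursion along the tree. It first estimates every $y_i$ within a factor of 21 from random bottleneck paths. It then applies Newton steps, each of which squares a relative error. The last iterate solves (3) exactly for slightly different resistances.

**Proposition 1 (Size-independent elimination).** *For every $\varepsilon\in(0,1/4]$ there is a model with $O(\log\log(1/\varepsilon))$ rounds that has the following property. Every tree has, for each $\beta\in(0,1/2]$, a communication graph with $O(N\log^3(N/\beta))$ edges on which, for all $r,g\ge0$, the model computes with probability at least $1-\beta$:*

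- *factors $\kappa_i\in[(1+\varepsilon)^{-1},1]$, and*
- *the exact solution of (3) with each $r_i$ replaced by $\kappa_ir_i$.*

*Then $O(1)$ further rounds on $O(N\log N)$ edges solve the correspondingly modified system (2) exactly, for any $b,d$.*

Ten Newton steps give $\varepsilon<10^{-21}$ on every tree. Appendix A gives the construction and proof.

## 4 Cross-Grid Generalization

### 4.1 Optimal Estimation at Fixed Depth

**Theorem 1 (One model for all radial grids).** *Consider either of the following settings:*

- *(a) readings of all injection coordinates and of any set of flow coordinates;*
- *(b) scalar voltages, with readings of all flow coordinates and of any set of voltages.*

*For every $\varepsilon\in(0,1/4]$ there is one model with $O(\log\log(1/\varepsilon))$ rounds, running on the graphs of Proposition 1, with the following property. For every radial grid, all impedances, all variances, and every such set of readings, with probability at least $1-\beta$ over its random numbers, the model is an admissible estimator of $(p,f,v)$ whose error covariance $C$ satisfies*

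$$C^\star\le C\le(1+\varepsilon)\,C^\star$$

*in the positive semidefinite order.*

Setting (a) needs only a forecast at each bus, which may be arbitrarily poor. The bound is multiplicative and applies to every linear function of the state, including those that are measured very accurately. Appendix B gives the proof. It also shows that, for fixed $\varepsilon$, the estimator has constant-depth threshold circuits, the class to which the next lower bound applies.

### 4.2 Combining Forecasts with Voltage Readings

The remaining pair of reading types behaves differently. Let $\Phi_0$ be a single variable, and define

$$\Phi_D=(\Phi_{D-1}\vee\Phi_{D-1})\wedge(\Phi_{D-1}\vee\Phi_{D-1})$$

on four disjoint blocks of variables. A *circuit predictor* is a possibly randomized threshold circuit of polynomial size. It receives the availability mask and the readings, rounded to polynomially many binary places, and returns a number in binary. All circuit classes are nonuniform.

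**Theorem 2 (Voltage readings require depth).** *For every $D$ there is a radial grid with $N=2^{O(D)}$ buses, degree at most four, one channel, $Z_i=1$, independent centered Gaussian injections, and voltage meters with independent standard Gaussian noise. A mask $\chi\in\{0,1\}^{4^D}$ specifies which of $4^D$ designated meters report. Writing $P$ for the prior variance of $v_1$:*

1. *If $\Phi_D(\chi)=1$, the Bayes risk for $v_1$ is at most $P/\sqrt N$.*
2. *If $\Phi_D(\chi)=0$, it is at least $(1-5/\sqrt N)P$.*
3. *Fix $\gamma\in(0,1)$. If a circuit predictor of depth $L$ has mean squared error at most $(1-\gamma)P$ for every mask in case 1, then $\Phi_D$ has threshold circuits of polynomial size and depth $L+O(1)$.*

*In particular, such predictors of constant depth exist for all $D$ only if $\mathsf{TC}^0=\mathsf{NC}^1$.*

For each $D$ the grid is fixed, and only the mask and the readings vary. The predictor may therefore contain any preprocessing of the grid and any trained weights. The theorem covers fixed-depth graph transformers of polynomial size and logarithmic precision on arbitrary communication graphs. Appendix C gives the proof.

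### 4.3 Voltage Meters with a Bias Tolerance

The accurate estimator in Theorem 2 extrapolates from small voltage differences with large coefficients. Calibration errors penalize such coefficients. Suppose each voltage reading carries an additional unknown, nonrandom bias in $[-\eta,\eta]$, where $\eta>0$. An admissible estimator of a scalar, with coefficients $\alpha$ on the voltage readings, has worst-case mean squared error

$$J=\operatorname{Var}(\text{error})+\eta^2\|\alpha\|_1^2.$$

Let $J^\star$ be the minimum of $J$ over admissible estimators. For each voltage reading, add its noise variance to the optimal error variance of that voltage given only the injection and flow readings. Let $\sigma^2$ be the largest such sum, or zero if there are no voltage readings.

**Theorem 3 (All reading types).** *For every $\Lambda\ge1$ and $\varepsilon\in(0,1/4]$ there is one model with $O(\Lambda/\varepsilon)$ rounds, running on graphs with $O(N^2\log N+N\log^3(N/\beta))$ edges, with the following property. Take any radial grid with readings of all injection coordinates and arbitrary sets of flow and voltage readings, such that $1+\sigma^2/\eta^2\le\Lambda$. With probability at least $1-\beta$, the model gives for every coordinate of $(p,f,v)$ an admissible estimator with $J\le(1+\varepsilon)J^\star$.*

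Neither the number of buses nor the number of meters affects the depth. Appendix D gives the proof. Some dependence on $\Lambda$ is necessary unless $\mathsf{TC}^0=\mathsf{NC}^1$, because the bound in case 1 of Theorem 2 also holds for $J^\star$ with $\eta=1$.

**Scope.** The results assume model (1), a known radial topology, and known variances. They concern explicit weights and do not show that training finds them. Each Newton step takes several rounds, so the advantage over tree contraction is asymptotic. Theorem 2 concerns worst-case masks, and its depth consequence is conditional on $\mathsf{TC}^0\ne\mathsf{NC}^1$. Theorem 3 compares with linear estimators.

## 5 Conclusion

One model of fixed depth can be nearly optimal on every radial grid when it combines injections with flows, or flows with voltages. Combining injections with ideal voltage meters requires formula evaluation, and a fixed relative calibration tolerance removes that obstruction. Nonlinear power flow, meshed networks, and the discrete tasks of Mycelium remain open.

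## A Backbone Details

### A.1 Communication Edge Construction

Delete the source. In each remaining component, remove a node that leaves pieces of at most half the size, and recurse. Let $\Gamma_w$ be the component from which $w$ was removed, including $w$. Each bus belongs to at most $1+\log_2N$ of these sets. *Link* $w$ to each of its ancestors and descendants in $\Gamma_w$, with edge types recording the orientation. This gives $O(N\log N)$ links.

The links have the following property:

$$\text{for each }i\preceq j\text{ there is exactly one }w\text{ with }i\preceq w\preceq j\text{ and }i,j\in\Gamma_w.\tag{4}$$

The first node removed from the path between $i$ and $j$ qualifies. Conversely, if $w$ qualifies, the connected set $\Gamma_w$ contains the whole path, so $w$ was removed first.

**Lemma 1 (Sweeps).** *Sums, minima, and maxima over all descendants, or over all ancestors, take two rounds. For weights $\omega_i>0$, each of the recursions*

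$$a_i=b_i+\sum_{c\in\mathrm{ch}(i)}\omega_ca_c\qquad\text{and}\qquad a_i=b_i+\omega_ia_{\pi(i)},\quad a_0=0,$$

*can be solved in $O(1)$ rounds.*

*Proof.* First, $w$ aggregates over $\{j\in\Gamma_w:j\succeq w\}$. Then $i$ aggregates these results over $\{w\succeq i:i\in\Gamma_w\}$. By (4), each descendant contributes once. Reversing the directions handles ancestors.

Now compute $H_i=\exp\sum_{j\preceq i}\log\omega_j$. The two recursions have solutions $H_i^{-1}\sum_{j\succeq i}H_jb_j$ and $H_i\sum_{j\preceq i}b_j/H_j$. ∎

### A.2 Percolation Initialization

Put $\phi(a)=a/(1+a)$. Let $\xi_i,\xi_i'$ be independent copies of $U/(1-U)$ with $U$ uniform on $(0,1)$, so that $\Pr(\xi_i\le a)=\phi(a)$. With the convention $\xi_i'/0=\infty$, define

$$\rho_i=\min\Big\{\frac{\xi_i'}{g_i},\ \min_{c\in\mathrm{ch}(i)}\max\{r_c\xi_c,\ \rho_c-r_c\}\Big\}.\tag{5}$$

The event $\rho_i\le t$ is the survival event of a percolation process below $i$. The next lemma is Lyons's inequality for that process, and we include its short proof. The purpose of (5) is to couple the processes for all buses $i$ and all scales $t$.

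**Lemma 2.** *For all $i$ and $t>0$, we have $\phi(ty_i)\le\Pr(\rho_i\le t)\le2\phi(ty_i)$.*

*Proof.* Use induction from the leaves. The event $\rho_i\le t$ is a union of independent events. The first has probability $\phi(tg_i)$. The event for a child $c$ has probability

$$\frac{t}{t+r_c}\Pr(\rho_c\le t+r_c).$$

Since $\frac{t}{t+r_c}\phi((t+r_c)y_c)=\phi(tz_c)$, this lies between $\phi(tz_c)$ and $2\phi(tz_c)$.

The events thus have probabilities $q_j\in[\phi(a_j),2\phi(a_j)]$, where $a:=\sum_ja_j=ty_i$. The lower bound follows from

$$\prod_j(1-q_j)\le\prod_j\frac1{1+a_j}\le\frac1{1+a}.$$

The upper bound is trivial for $a\ge1$. For $a<1$,

$$\prod_j(1-q_j)\ge\prod_j\frac{1-a_j}{1+a_j}\ge\frac{1-a}{1+a}=1-2\phi(a).$$

For two factors, the second inequality holds because the product is $(1-a+a_1a_2)/(1+a+a_1a_2)$. The general case follows by induction. ∎

**Lemma 3.** *All $\rho_i$ can be computed in $O(1)$ rounds with $O(N\log^2N)$ edges.*

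*Proof.* Compute $s_i=\sum_{j\preceq i}r_j$. Set $a_j=r_j\xi_j-s_{\pi(j)}$ and $a_j'=\xi_j'/g_j-s_j$, with $s_0=0$. For $i\preceq j$, let $A(i,j)=\max\{a_k:i\prec k\preceq j\}$, with $A(i,i)=-\infty$. Unrolling (5) gives

$$\rho_i-s_i=\min_{j\succeq i}\max\{A(i,j),a_j'\}.$$

Split each path at the node given by (4). Then

$$\rho_i-s_i=\min_{w\succeq i:\ i\in\Gamma_w}\max\{A(i,w),B_w\},\qquad B_w=\min_{j\in\Gamma_w:\ j\succeq w}\max\{A(w,j),a_j'\}.\tag{6}$$

For each $w$, make auxiliary copies of the tree $\{j\in\Gamma_w:j\succeq w\}$ and of the path $\{i\in\Gamma_w:i\preceq w\}$. Give each copy its own links. Join every copied node to its original and to $w$. The number of edges is $O(\sum_w|\Gamma_w|\log N)=O(N\log^2N)$.

The values $A(w,j)$ are ancestor maxima in the first copy, after setting the value at its root to $-\infty$. The values $A(i,w)$ are descendant maxima in the second copy, after moving each value to its parent. Lemma 1 computes all of them simultaneously. A constant number of further rounds evaluates (6). ∎

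**A simultaneous estimate.** Attach $m=\lceil8\ln(2N/\beta)\rceil$ copies of this construction to the buses, each with its own random numbers. Join the $m$ copies of each bus in a clique. Each copy can then count the values not exceeding its own. The bus selects the smallest value $M_i$ whose count is at least $m/2$. The whole graph has $O(N\log^3(N/\beta))$ edges.

Suppose $y_i>0$. Lemma 2 gives

$$\Pr(\rho_i\le3/y_i)\ge\tfrac34,\qquad\Pr(\rho_i\le1/(7y_i))\le\tfrac14.$$

By Hoeffding's inequality, $1/(7y_i)<M_i\le3/y_i$ except with probability $2e^{-m/8}\le\beta/N$. If $y_i=0$, then $g$ vanishes on the subtree and $M_i=\infty$. Hence, with probability at least $1-\beta$, the values $\hat y_i=3/M_i$ satisfy

$$y_i\le\hat y_i\le21y_i\qquad\text{for all }i.\tag{7}$$

### A.3 Newton Refinement

Given $\hat y\ge0$, define $y^+$ by

$$y_i^+=g_i+\sum_{c\in\mathrm{ch}(i)}\frac{y_c^++r_c\hat y_c^2}{(1+r_c\hat y_c)^2}.\tag{8}$$

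This recursion is linear in $y^+$, so Lemma 1 solves it in $O(1)$ rounds.

**Lemma 4.** *Suppose $y\le\hat y\le(1+\delta)y$ coordinatewise.*

1. *Then $y\le y^+\le(1+\delta^+)y$, where $\delta^+=\delta^2/(1+2\delta)$.*
2. *If $\delta<1$, then $y^+$ solves (3) exactly with resistances $\kappa_ir_i$, where*
$$\kappa_i=1-\frac{(\hat y_i-y_i^+)^2}{y_i^+(y_i^++r_i\hat y_i^2)}\in[1-\delta^2,1],$$
*and $\kappa_i=1$ when $y_i^+=0$.*

*Proof.* On a subtree where $y=0$, both $\hat y$ and $y^+$ vanish. Consider any other child $c$ and suppress its index. We use the polynomial identity

$$(1+rw)(w+r\hat y^2)=w(1+r\hat y)^2+r(\hat y-w)^2.\tag{9}$$

For part 1, use induction from the leaves. Write $\hat y=(1+t)y$ with $0\le t\le\delta$, and put $a=ry$. By (9) with $w=y$,

$$\frac{y+r\hat y^2}{(1+r\hat y)^2}=z\Big(1+\frac{at^2}{(1+a+at)^2}\Big).$$

By the induction hypothesis, the summand in (8) is therefore at least $z$ and at most

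$$z\Big(1+\frac{at^2+\delta^+(1+a)}{(1+a+at)^2}\Big).$$

The function $t^2/(1+2t)$ is increasing, so $t^2\le\delta^+(1+2t)$. Consequently

$$at^2+\delta^+(1+a)\le\delta^+(1+2a+2at)\le\delta^+(1+a+at)^2.$$

Each summand lies in $[z,(1+\delta^+)z]$. Summing over children proves part 1.

For part 2, identity (9) with $w=y^+$ gives

$$1+\kappa ry^+=\frac{y^+(1+r\hat y)^2}{y^++r\hat y^2}.$$

Thus the summand in (8) equals $y^+/(1+\kappa ry^+)$. At every bus, both $\hat y$ and $y^+$ lie in $[y,(1+\delta)y]$. Hence $|\hat y-y^+|\le\delta y^+$, which gives $\kappa\ge1-\delta^2$. ∎

**Proof of Proposition 1.** Start from (7), where $\delta=20$. Since

$$\frac{\delta^+}{1+\delta^+}=\Big(\frac{\delta}{1+\delta}\Big)^2,$$

after $n$ steps we have $\delta/(1+\delta)=(20/21)^{2^n}$. Some $n=O(\log\log(1/\varepsilon))$ gives $\delta^2\le\varepsilon/(1+\varepsilon)$. One more step and part 2 of Lemma 4 give the required $\kappa$ and Riccati solution. For $n=9$ we have $\delta<1.5\times10^{-11}$, which justifies the count of ten steps.

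Now let $r,y$ denote the modified resistances and their Riccati solution, and put $\theta_i=1/(1+r_iy_i)$. Eliminating from the leaves shows that (2) is equivalent to

$$\mu_i=b_i+\sum_{c\in\mathrm{ch}(i)}\theta_c(\mu_c+y_cd_c),\qquad x_i=\theta_i(x_{\pi(i)}+d_i-r_i\mu_i),\qquad u_i=\mu_i+y_ix_i.$$

Indeed, substituting $u_c=\mu_c+y_cx_c$ into the first equation of (2) gives the formula for $x_c$. It follows that $u_c=\theta_c(\mu_c+y_cd_c)+z_cx_{\pi(c)}$. The second equation of (2) then gives the formula for $u$ at the parent. Two sweeps compute $\mu$ and $x$. ∎

## B Optimal Estimation at Fixed Depth

**Injection and flow readings.** In setting (a), the WLS objective separates over channels. Fix one channel. Let $\bar p_i$ be the injection reading and $g_i$ its variance. Let $\bar f_i$ be the flow reading and $r_i$ its inverse variance, with $r_i=0$ if it is missing. WLS minimizes

$$\sum_i(p_i-\bar p_i)^2/g_i+\sum_ir_i(f_i-\bar f_i)^2,$$

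where $g_i=0$ imposes $p_i=\bar p_i$. The optimality conditions are

$$p_i=\bar p_i+g_ix_i,\qquad x_i=\sum_{j\preceq i}r_j(\bar f_j-f_j).\tag{10}$$

This is (2) with $u=f$, $b=\bar p$, and $d_i=r_i\bar f_i$. Voltages follow from one ancestor sum.

**Flow and voltage readings.** In setting (b), let $\Omega_i$ be the diagonal covariance of $\bar f_i$. Let $g_i$ be the inverse variance of $\bar v_i$, or zero if that reading is missing. Differentiating the WLS objective in $f_i$ gives

$$f_i=\bar f_i-\Omega_iZ_i^{\mathsf T}u_i,\qquad u_i=\sum_{j\succeq i}g_j(v_j-\bar v_j).$$

This is (2) with $x=v$, $r_i=Z_i\Omega_iZ_i^{\mathsf T}$, $d_i=Z_i\bar f_i$, and $b_i=-g_i\bar v_i$. Injections are local differences of flows.

**Proof of Theorem 1.** Apply Proposition 1 to each of the at most six systems above, with failure probability $\beta/6$. The factors $\kappa_i$ do not depend on the values of the readings. Replacing $r_i$ by $\kappa_ir_i$ amounts to dividing a flow variance by $\kappa_i$ in setting (a), and to multiplying $\Omega_i$ by $\kappa_i$ in setting (b). The model uses these modified variances throughout. Its output is therefore the exact WLS estimator for modified variances.

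Admissibility does not depend on the variances. An admissible estimator of a scalar with coefficients $c_k$ has risk $R(c)=\sum_kc_k^2\tau_k$, where $\tau_k$ are the reading variances. Let $\tilde R$ be its risk under the modified variances. In setting (a), $R\le\tilde R\le(1+\varepsilon)R$. In setting (b), the same holds after multiplying $\tilde R$ by $1+\varepsilon$, which does not change its minimizer. If $\tilde c$ minimizes $\tilde R$ and $c^\star$ minimizes $R$, then

$$R(\tilde c)\le\tilde R(\tilde c)\le\tilde R(c^\star)\le(1+\varepsilon)R(c^\star).$$

Applying this to every linear function of the state proves $C\le(1+\varepsilon)C^\star$. The other inequality is the Gauss–Markov theorem. ∎

**Boolean implementation.** Fix $\varepsilon$ and $\beta$, and take rational inputs. The functions $\exp$ and $\log$ are used only to form the products $H_i$. The computation thus has a constant number of stages of rational operations, comparisons, iterated sums, and iterated products. Each stage can be performed exactly in $\mathsf{TC}^0$ on numerator–denominator pairs (Hesse et al., 2002).

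For fixed $i$ and $t$, the event $\rho_i\le t$ is determined by comparing at most $2N$ uniform variables with fixed thresholds. Using $O(\log N)$ bits per variable changes its probability by at most $1/100$. Doubling $m$ absorbs this change. The estimator therefore has randomized threshold circuits of constant depth and polynomial size.

## C The Lower Bound for Voltage Readings

**Model and observations.** With one channel and $Z_i=1$, equation (1) is equivalent to

$$p_i=\sum_{j\text{ adjacent to }i}(v_i-v_j).\tag{11}$$

An *unloaded* bus has $p_i=0$, so its voltage is the average of its neighbors' voltages.

We define gadgets recursively. Each is attached to the grid through its top bus $a$, which is unloaded and has a meter that always reports.

- A gadget of height $0$ is a path $a,b$. Bus $b$ is loaded and has a designated meter.
- A gadget of height $D\ge1$ is a path $a,b,c,e$, with two gadgets of height $D-1$ attached to $c$ and two attached to $e$. Buses $b$ and $e$ are loaded, $c$ is unloaded, and none of these three has a meter.

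A gadget of height $D$ has $(10\cdot4^D-4)/3\le4^{D+1}$ buses. Call it *true* if $\Phi_D$ equals one on its mask. For $D\ge1$, this means that $c$ and $e$ each carry a true gadget.

**Lemma 5.**

1. *In a true gadget, $v_b$ is a linear combination of its voltages at reporting meters, with coefficients of $\ell_1$ norm at most $4\cdot5^D-3$.*
2. *A false gadget has a vector $\psi$ with $\psi_b=1$ and $\|\psi\|_\infty\le1$ that vanishes at all reporting meters. If the parent of $a$ is assigned the value $-1$, then $\psi$ has zero injection at every unloaded bus of the gadget.*

*Proof.* Both claims are immediate for $D=0$. We continue by induction.

Suppose the gadget is true, and let $t=4\cdot5^{D-1}-3$. A true subgadget with top buses $a',b'$ determines the voltage at its attachment as $2v_{a'}-v_{b'}$. Thus $v_c$ and $v_e$ have representations of norm at most $t+2$. Equation (11) at $c$ gives

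$$v_b=4v_c-v_e-v_{a_1}-v_{a_2},$$

where $a_1,a_2$ are the metered top buses attached to $c$. The total norm is at most $5(t+2)+2=4\cdot5^D-3$.

Suppose the gadget is false. Set $\psi_a=0$ and $\psi_b=1$. If both gadgets at $c$ are false, set $(\psi_c,\psi_e)=(1/4,0)$. Otherwise both gadgets at $e$ are false, and we set $(\psi_c,\psi_e)=(0,-1)$. Extend $\psi$ by zero on subgadgets whose attachment has value zero. On a subgadget whose attachment has value $w\ne0$, use $-w$ times the vector given by induction. All top buses have value zero, so the injections at $a$ and $c$ vanish. The remaining requirements follow by induction. ∎

**The grid.** Put $T=12\cdot5^D$ and $K=T^4$. Bus $1$ is the only child of the source. A path of $K$ lines, with unloaded and unmetered interior buses, joins bus $1$ to the top of a gadget of height $D$. The injection at bus $1$ has standard deviation $T^6$. Every other loaded bus has standard deviation $T^4$.

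The gadget has at most $T^2/36$ buses, so $N\le2T^4$. Since $v_1$ is the sum of all injections,

$$T^{12}\le P\le T^{12}(1+T^{-2}).$$

**Proof of Theorem 2.** *Part 1.* Voltage is affine along the path from bus $1$ to $b$, so $v_1=(K+1)v_a-Kv_b$. By Lemma 5, $v_1$ is a combination of reported voltages with $\ell_1$ norm at most $4\cdot5^DK=T^5/3$. Applying this combination to the readings gives mean squared error at most $T^{10}/9$. Biases of size one at most double this bound, and

$$2T^{10}/9\le2P/(9T^2)\le P/\sqrt N.$$

*Part 2.* Let $\Psi$ equal $0$ at the source and $1$ at bus $1$. Let it decrease linearly to $0$ at $a$, and equal $-\psi/K$ on the gadget. It vanishes at every reporting meter. Its injections (11) vanish at unloaded buses, equal $1+1/K$ at bus $1$, and have magnitude at most $6/K$ at the other loaded buses, which have degree at most three.

On the loaded buses, divide these injections by the corresponding standard deviations to obtain a vector $\Delta$. Then

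$$\|\Delta\|^2\le T^{-12}(1+T^{-4})^2+T^2\cdot T^{-16}\le T^{-12}(1+2T^{-2}).$$

Decompose the standardized Gaussian injections as $W+G\Delta$, with $W$ orthogonal to $\Delta$. The scalar $G$ is a centered Gaussian of variance $\|\Delta\|^{-2}$, independent of $W$ and of the meter noise. The voltages equal $v(W)+G\Psi$. Hence the readings do not involve $G$, while $v_1=v_1(W)+G$. The error of any predictor is therefore $G$ plus an independent term, and

$$\operatorname{Var}G\ge\frac{P}{(1+T^{-2})(1+2T^{-2})}\ge(1-3T^{-2})P\ge(1-5/\sqrt N)P.$$

*Part 3.* Choose a constant $A$ with $\mathbb E\min\{X^2,A\}\ge1-\gamma/4$ for a standard Gaussian $X$. Define the score of a prediction $\hat v_1$ as

$$S=\min\{(\hat v_1-v_1)^2/P,\ A\}.$$

For a true mask, $\mathbb ES\le1-\gamma$. For a false mask, the error is $G$ plus an independent term. Shifting a centered Gaussian cannot increase its probability of lying in a symmetric interval. Thus $\mathbb ES\ge(1-5/\sqrt N)(1-\gamma/4)$, which exceeds $1-\gamma/2$ for large $D$.

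A constant-depth threshold circuit can simulate this experiment. Replace each of the at most $2N$ standard Gaussians by a variable within total variation distance $N^{-2}$. Choose it to have a bounded density that is constant on polynomially many dyadic intervals in $[-N,N]$, with interval masses specified by $O(\log N)$ bits. A lookup table selects the interval, and further random bits select a point in it.

Readings are linear forms in these variables with polynomially bounded integer coefficients. Each reading has bounded density because its noise does. Truncating to sufficiently many, but polynomially many, bits therefore changes the rounded readings with probability $o(1)$ and changes $v_1$ by $o(1)$. The simulated score has mean within $o(1)$ of $\mathbb ES$.

Run $O_\gamma(4^D)$ independent simulations in parallel, and compare their average score with $1-3\gamma/4$. By Hoeffding's inequality, this computes $\Phi_D(\chi)$ with error probability below $2^{-4^D}$. Some choice of the random bits then works for all masks. Fixing it gives a circuit of polynomial size and depth $L+O(1)$.

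Finally, every $\mathsf{NC}^1$ function on $n$ bits has a binary AND/OR formula of depth $O(\log n)$ over literals. Duplicating subformulas makes this formula complete and alternating. The function is then $\Phi_D$ applied to literals, with $D=O(\log n)$. Constant $L$ therefore implies $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎

## D Estimation with a Bias Tolerance

**Proof of Theorem 3.** Run the model for setting (a) on the injection and flow readings, with accuracy $\varepsilon/3$. It computes exact WLS for flow variances that are enlarged by factors of at most $1+\varepsilon/3$. If there are no voltage readings, we are done. Otherwise let $\tilde J$ be the worst-case risk under the enlarged variances, so that $J\le\tilde J\le(1+\varepsilon/3)J$. Below, norms and inner products of random variables are those of $L^2$ under the enlarged variances and zero bias.

*Reduction to a cone.* Fix a target coordinate $t$. Let $t^\circ$ and $v_j^\circ$ be the WLS estimates from the injection and flow readings. Put $e=t-t^\circ$, and put $\nu_j=\bar v_j-v_j^\circ$ for each voltage reading $j$.

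Every admissible estimator has the form $t^\circ+\sum_j\alpha_j\nu_j+\zeta$. Here $\zeta$ is a linear function of the injection and flow readings that vanishes when their errors vanish. By Gauss–Markov optimality, $\zeta$ is uncorrelated with every WLS error. It is also uncorrelated with the voltage noise. Hence $\zeta=0$ is optimal, and it remains to minimize

$$\tilde J(\alpha)=\Big\|e-\sum_j\alpha_j\nu_j\Big\|^2+\eta^2\|\alpha\|_1^2.$$

Let $\alpha^\star$ attain the minimum $\tilde J^\star$, and put $B=\|\alpha^\star\|_1$. Then $\eta^2B^2\le\tilde J^\star$.

In $L^2\oplus\mathbb R$, define $E=(e,0)$ and the atoms $w_j^\pm=(\pm\nu_j,\eta)$. Their squared norms are at most $2\sigma^2+\eta^2\le2\Lambda\eta^2$. A nonnegative combination $h=\sum_j(a_j^+w_j^++a_j^-w_j^-)$ satisfies

$$\tilde J(a^+-a^-)\le\|E-h\|^2.$$

Equality holds for the combination $h^\star$ given by the positive and negative parts of $\alpha^\star$.

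*Greedy iteration.* Set $h_0=0$ and $\gamma_\ell=2/(\ell+1)$. Define

$$h_\ell=(1-\gamma_\ell)h_{\ell-1}+aw,$$

where the atom $w$ and the scalar $a\ge0$ minimize $\|E-h_\ell\|$. Put $D_\ell=\|E-h_\ell\|^2-\tilde J^\star$.

Compare this choice with $a=\gamma_\ell B$ and a random atom of mean $h^\star/B$, or any atom if $B=0$. The mean residual is $(1-\gamma_\ell)(E-h_{\ell-1})+\gamma_\ell(E-h^\star)$. The variance is at most $2\Lambda\gamma_\ell^2\eta^2B^2$. Convexity of the squared norm gives

$$D_\ell\le(1-\gamma_\ell)D_{\ell-1}+2\Lambda\gamma_\ell^2\tilde J^\star.$$

Since $\gamma_1=1$, induction yields $D_\ell\le8\Lambda\tilde J^\star/(\ell+1)$. After $\lceil24\Lambda/\varepsilon\rceil$ steps, the resulting estimator satisfies

$$J\le(1+\varepsilon/3)\tilde J^\star\le(1+\varepsilon/3)^2J^\star\le(1+\varepsilon)J^\star.$$

The iteration does not use the values of the readings, so this estimator is admissible.

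*Communication.* For each target bus, make a copy of the tree with its links and a hub adjacent to the whole copy. Join each copied node to its bus, and mark the target by a separate edge type. This adds $O(N^2\log N)$ edges. The boundedly many coordinates at a target are processed in parallel. Each copied node stores its own coefficients $a_j^\pm$, and the hub stores their total.

We first show how to compute covariances. In one channel, write $f=Ap$, $G=\operatorname{diag}(g)$, and $Q=A^{\mathsf T}\operatorname{diag}(\kappa r)A$. By (10), the injection error covariance is

$$C_p=(I+GQ)^{-1}(G+GQG)(I+QG)^{-1}=(I+GQ)^{-1}G.$$

Thus $C_pq$ is the WLS injection estimate for the artificial readings $\bar p=Gq$ and $\bar f=0$. Proposition 1 computes it in $O(1)$ rounds.

Any linear function of the state can be written as $q^{\mathsf T}p$. The vector $q$ is obtained by transposing (1), which takes one descendant sum and one ancestor sum. The voltages generated by the injections $C_pq$ are the covariances between the error of this function and all voltage errors. Each copy computes these in $O(1)$ rounds. In particular, the copy for the bus of reading $j$ computes $\|\nu_j\|^2$ once, by adding the noise variance. It sends the result through that bus to all other copies.

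At step $\ell$, put $R=E-(1-\gamma_\ell)h_{\ell-1}$. Apply the covariance computation to $t-(1-\gamma_\ell)\sum_j\alpha_jv_j$, with $\alpha=a^+-a^-$. Together with the local noise variances and the hub's total, this gives $\langle R,w\rangle$ for every atom. The best coefficient for $w$ is $\max\{0,\langle R,w\rangle\}/\|w\|^2$, and it lowers the squared residual by $\max\{0,\langle R,w\rangle\}^2/\|w\|^2$. The hub selects the largest decrease. Ties between nodes are broken by their random numbers, and ties within a node by a fixed order.

Each step therefore takes $O(1)$ rounds. A final sum at the hub forms $t^\circ+\sum_j\alpha_j\nu_j$, which is returned to the target bus. ∎
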